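# Sharp lower bounds for sample covariance matrices of causal time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Wu showed that, under short-range dependence, the sample covariance matrix of a stationary series of length $T$ has spectral radius of order $\log T$. We determine how far the lower bound extends among causal processes with finite, nonzero variance. Let $f^*$ be $2\pi$ times the essential supremum of the spectral density, let $c<f^*$, and let $\kappa=0.6869\ldots$. If the squared physical dependence measures have tail sums $O(m^{-a})$ with $0<a\le1$, the spectral radius is at least $a\kappa c\log T$ with probability tending to one. With no dependence condition the bound is $\kappa c\log\log T$, for $T$ outside a set of logarithmic density zero. Both constants are best possible. In particular, there is a bounded causal white noise for which the estimation error has exact order $\log\log T$ in probability. The examples come from conditioning Gaussian noise on convex constraints at all time scales and passing to a stationary limit of triangular transport maps.

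## 1. Introduction

In the 1950s two contrasting facts were found about trigonometric polynomials with $T$ coefficients $\pm1$. For independent signs the maximum modulus has order $\sqrt{T\log T}$ [Salem and Zygmund (1954)]. For the deterministic Rudin–Shapiro signs it is $O(\sqrt T)$ [Rudin (1959)]. One may ask how much of the logarithm is forced by randomness itself. In time series analysis, the answer decides how small the error of a sample covariance matrix can be.

Let $(X_t)$ be a centered stationary process with autocovariances $\gamma_k$ and spectral density $f$. Put $\Sigma_T=(\gamma_{s-t})_{1\le s,t\le T}$ and

$$\hat\Sigma_T=(\hat\gamma_{s-t})_{1\le s,t\le T},\qquad \hat\gamma_k=\frac1T\sum_{t=|k|+1}^TX_{t-|k|}X_t .$$

Let $I_T(\theta)=T^{-1}|\sum_{t=1}^TX_te^{it\theta}|^2$ be the periodogram and $M_T=\max_\theta I_T(\theta)$. Writing $\lambda(\cdot)$ for the operator norm and $*$ for convolution, we have

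$$\lambda(\hat\Sigma_T)=T^{-1}\max_{v\in\mathbb C^T,\,|v|=1}\big|(X_1,\ldots,X_T)*v\big|^2\le M_T. \tag{1}$$

The process is *causal* if

$$X_t=g(\varepsilon_t,\varepsilon_{t-1},\ldots) \tag{2}$$

with i.i.d. innovations $\varepsilon_t$. The physical dependence measure of Wu (2005) is $\delta_p(t)=\|X_t-X_t'\|_p$, where $X'_t$ is computed after resampling $\varepsilon_0$. For $p\ge2$ set

$$\Theta_p(m)=\sum_{t\ge m}\delta_p(t),\qquad \Psi_p(m)^2=\sum_{t\ge m}\delta_p(t)^2 .$$

Wu and Pourahmadi (2009) proved the inconsistency of $\hat\Sigma_T$ for weakly dependent processes. Xiao and Wu (2012, Theorem 2) found the order of the error. If $X_0\in\mathcal L^p$ and $\Theta_p(m)=o(1/\log m)$ for some $p>2$, and $\min f>0$, then with probability tending to one

$$\frac{\pi(\min f)^2}{12\,\Theta_2(0)^2}\log T\le\lambda(\hat\Sigma_T)\le10\,\Theta_2(0)^2\log T. \tag{3}$$

One might expect the dependence condition to be needed only for the upper bound. It turns out that dependence can make $\hat\Sigma_T$ much smaller, and we find by how much. Let $f^*=2\pi\operatorname{ess\,sup}f\in(0,\infty]$ and

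$$\kappa=\sup\Big\{\int|u*v|^2:\ u,v\in L^2[0,1],\ \int|u|^2=\int|v|^2=1\Big\}=0.6869\ldots .$$

For causal processes with $0<\gamma_0<\infty$, and for every $c<f^*$, we prove the following.

* If $\Psi_2(m)^2=O(m^{-a})$ with $0<a\le1$, then $P\{\lambda(\hat\Sigma_T)\ge a\kappa c\log T\}\to1$.
* With no further assumption, $P\{\lambda(\hat\Sigma_T)\ge\kappa c\log\log T\}\to1$ as $T\to\infty$ outside a set of logarithmic density zero.
* Neither bound can be multiplied by a fixed factor greater than one, even for bounded processes with bounded spectral density. The exceptional set cannot be removed.

The same statements hold for $M_T$ with $\kappa$ replaced by $1$.

Maxima of periodograms were studied by An, Chen and Hannan (1983), Davis and Mikosch (1999) and Lin and Liu (2009). These authors assume summable dependence, and the order is always $\log T$. For general causal processes Peligrad and Wu (2010) proved a central limit theorem at almost every frequency. It implies $M_T\to\infty$ in probability but gives no rate; we use their martingale. Cuny, Merlevède and Peligrad (2013) obtained a law of the iterated logarithm at fixed frequencies under additional dependence conditions. That law produces values of order $\log\log T$ at rare random times, whereas our bound holds at most deterministic times. We are not aware of an earlier nondegenerate causal process with $M_T=o(\log T)$.

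The constant $\kappa$ goes back to Garsia, Rodemich and Rumsey (1969). Sen and Virág (2013) discovered its role for Toeplitz matrices with independent entries, and we follow them in localizing in frequency. The idea of finding flat polynomials inside an intersection of many symmetric constraints comes from discrepancy theory [Spencer (1985), Gluskin (1989)]. Here the constraints must hold in all windows at once, and the solution must be stationary and causal, with controlled dependence measures.

Section 2 contains the lower bounds and Section 3 the examples. Section 4 treats processes that are not causal. Auxiliary inequalities are gathered in Section 5, and the Gaussian estimate behind the examples is proved in Section 6. Section 7 lists open questions.

We write $\|\cdot\|_p$ for the $\mathcal L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $|\cdot|$ for the Euclidean norm. The symbol $\oint$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}$, and $\hat x(\theta)=\sum_tx_te^{it\theta}$. Standard Gaussian measure in any dimension is $\Gamma$. A standard complex normal variable has independent $N(0,1/2)$ real and imaginary parts. Constants $C$ may change from line to line. To treat the matrix and the periodogram together, put

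$$\underline\Lambda_T=\min\{M_T,\lambda(\hat\Sigma_T)/\kappa\},\qquad \overline\Lambda_T=\max\{M_T,\lambda(\hat\Sigma_T)/\kappa\}.$$

## 2. Lower bounds for operator norms of sample covariance matrices

Assume (2), $EX_0=0$ and $0<\gamma_0<\infty$. Let $\mathcal F_t=\sigma(\varepsilon_s,s\le t)$, $\mathcal P_t=E(\cdot|\mathcal F_t)-E(\cdot|\mathcal F_{t-1})$ and $d_k=\|\mathcal P_0X_k\|^2$. Then $\sum_{k\ge0}d_k=\gamma_0$. Also $d_k\le\delta_2(k)^2$, since $\mathcal P_0X_k=E(X_k-X_k'|\mathcal F_0)$. The lower bound is governed by

$$\eta_T=\frac1T\sum_{k=0}^{T-1}(k+1)d_k\le\frac1T\sum_{m=0}^{T-1}\Psi_2(m)^2 . \tag{4}$$

By dominated convergence $\eta_T\to0$. Moreover $1/T=O(\eta_T)$, because some $d_k$ is positive.

**Theorem 1.** *Let $(X_t)$ be a centered causal process with $0<\gamma_0<\infty$. For every $0<c<f^*$,*

$$\lim_{T\to\infty}P\{\underline\Lambda_T\ge c\log(1/\eta_T)\}=1 .$$

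**Corollary 2.** *Under the same assumptions, let $0<c<f^*$.*

(i) *If $\Psi_2(m)^2=O(m^{-a})$ with $0<a\le1$, then $P(\underline\Lambda_T\ge ac\log T)\to1$.*

(ii) *There is a set $\mathcal E$ of logarithmic density zero such that $P(\underline\Lambda_T\ge c\log\log T)\to1$ as $T\to\infty$, $T\notin\mathcal E$.*

(iii) *If real numbers $y_j$ satisfy $\liminf_jP(\underline\Lambda_{2^j}\le y_j)>0$, then $\sum_je^{-y_j/c}<\infty$.*

*Proof.* For (i), (4) gives $\eta_T=O(T^{-a}\log T)$. For (ii), take $\mathcal E=\{T\ge2:\eta_T>1/\log T\}$. Exchanging sums shows that $\sum_T\eta_T/T\le2\gamma_0$. Hence $\sum_{T\in\mathcal E}(T\log T)^{-1}<\infty$, and Kronecker's lemma gives $\sum_{T\in\mathcal E,\,T\le n}T^{-1}=o(\log n)$. For (iii), Theorem 1 forces $e^{-y_j/c}\le\eta_{2^j}$ for large $j$, and $\sum_j\eta_{2^j}\le2\gamma_0$. $\square$

We need the following facts from Peligrad and Wu (2010, Lemmas 4.1 and 4.2 and Section 4.1). The spectral density exists. For almost every $\theta$, the series

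$$D_s(\theta)=\sum_{k\ge0}e^{ik\theta}\,\mathcal P_sX_{s+k}$$

converges in $\mathcal L^2$ and defines stationary martingale differences with $\|D_0(\theta)\|^2=2\pi f(\theta)$. For almost every $\theta$ also

$$L^{-1/2}\sum_{s=1}^Le^{is\theta}D_s(\theta)\Rightarrow\sqrt{2\pi f(\theta)}\,G\qquad(L\to\infty), \tag{5}$$

where $G$ is standard complex normal.

The idea of the proof is that, for typical $\theta$, the single sequence $D_s(\theta)$ describes the Fourier transform at nearly $1/\eta_T$ well-separated frequencies close to $\theta$.

*Proof of Theorem 1.* Let $w$ be a real Lipschitz function on $[0,1]$, extended by zero, with $\varpi=(\int w^2)^{1/2}>0$. Put $w_t=w(t/T)$ and $S(\theta)=T^{-1/2}\sum_{t=1}^Tw_tX_te^{it\theta}$. We first show that for every $0<c<f^*$,

$$P\big\{\max_\theta|S(\theta)|^2\ge c\,\varpi^2\log(1/\eta_T)\big\}\to1. \tag{6}$$

Fix $0<\tau<1/2$. Let $q=\lfloor(1-\tau)\log_2(1/\eta_T)\rfloor$, $W=2^q$, $\Delta=q/T$, and $\omega_h=h\Delta$ for $1\le h\le W$. Then

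$$\log W\sim(1-\tau)\log(1/\eta_T),\qquad q^2W\eta_T\to0,\qquad W\Delta\to0. \tag{7}$$

*Step 1: freezing the frequency.* We have

$$S(\theta)-E(S(\theta)|\mathcal F_0)=T^{-1/2}\sum_{s=1}^Te^{is\theta}H_s(\theta),\qquad H_s(\theta)=\sum_{k=0}^{T-s}w_{s+k}e^{ik\theta}\mathcal P_sX_{s+k}.$$

Define

$$Q_T(\theta)=\frac1T\sum_{s=1}^TE\max_h|H_s(\theta+\omega_h)-w_sD_s(\theta)|^2 .$$

We claim that $\oint Q_T\,d\theta\to0$.

Let $H(\theta)=\sum_{k\ge0}a_ke^{ik\theta}$ be a polynomial. As in the Rademacher–Menshov inequality, split $[0,h]$ into at most $q+1$ dyadic intervals. There are $2^{q-l}$ dyadic intervals of length $2^l$ in $[0,W]$. The Cauchy–Schwarz inequality and Parseval's identity therefore give

$$\begin{aligned}\oint\max_h|H(\theta+\omega_h)-H(\theta)|^2d\theta&\le(q+1)\sum_{l=0}^q2^{q-l}\sum_k|a_k|^2\min\{4,(k2^l\Delta)^2\}\\&\le8(q+1)W\Delta\sum_kk|a_k|^2 .\end{aligned} \tag{8}$$

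For $H=H_s$, the expectation of the right side is at most $Cq^2W\eta_T$, which tends to zero uniformly in $s$. Furthermore,

$$\frac1T\sum_{s=1}^T\oint\|H_s(\theta)-w_sD_s(\theta)\|^2d\theta=\sum_k\frac{d_k}T\sum_{s=1}^T(w_{s+k}-w_s)^2\le C\sum_kd_k\min(1,k/T)\to0 .$$

This proves the claim.

It suffices to show that every subsequence has a further subsequence along which (6) holds. So we may assume that $Q_T\to0$ almost everywhere. Fix a $\theta$ for which $Q_T(\theta)\to0$, the facts quoted above hold, and $\sigma^2:=2\pi f(\theta)>c$.

*Step 2: Gaussian coupling.* Fix an integer $L$. For $b\ge1$ let

$$B_b=L^{-1/2}\sum_{s=(b-1)L+1}^{bL}e^{is\theta}D_s(\theta),\qquad\tilde B_b=E(B_b\,|\,\varepsilon_{(b-1)L+1},\ldots,\varepsilon_{bL}).$$

The $\tilde B_b$ are independent of each other and of $\mathcal F_0$, and their laws agree up to rotation. By orthogonality of martingale differences,

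$$\|B_b-\tilde B_b\|^2=\frac1L\sum_{s=1}^L\|D_s(\theta)-E(D_s(\theta)|\varepsilon_1,\ldots,\varepsilon_s)\|^2\to0\qquad(L\to\infty).$$

Together with (5) and $\|B_b\|=\sigma$, this shows that $\tilde B_b$ converges to $\sigma G$ in the quadratic Wasserstein distance.

Take i.i.d. uniform variables $U_b$, independent of the innovations. We can then choose a standard complex normal $G_b$, a function of $(\tilde B_b,U_b)$, with $\|B_b-\sigma G_b\|\le e_L$, where $e_L\to0$. The $G_b$ are i.i.d. and independent of $\mathcal F_0$. The variables $B_b-\sigma G_b$ are martingale differences for the filtration $\mathcal F_{bL}\vee\sigma(U_1,\ldots,U_b)$.

Put $a_{s,h}=w_se^{is\omega_h}$ and $Z_h=(L/T)^{1/2}\sum_{b\le T/L}a_{bL,h}G_b$. Write

$$S(\theta+\omega_h)=c_h+\sigma Z_h+R_h,\qquad c_h=E(S(\theta+\omega_h)|\mathcal F_0).$$

The vector $(R_h)$ is a sum of three martingales, which arise from three replacements:

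1. $H_s(\theta+\omega_h)$ is replaced by $w_sD_s(\theta)$.
2. $a_{s,h}$ is replaced by $a_{bL,h}$ on the $b$th block, and by zero on the last incomplete block.
3. $B_b$ is replaced by $\sigma G_b$.

On a complete block, $|a_{s,h}-a_{bL,h}|\le CL(T^{-1}+W\Delta)\to0$. By Lemma 6, as $T\to\infty$ with $L$ fixed,

$$E\max_h|R_h|^2\le C\{Q_T(\theta)+o(1)+e_L^2\}\log W, \tag{9}$$

where $C$ depends only on $w$.

*Step 3: the Gaussian maximum.* We have

$$\operatorname{Cov}(\operatorname{Re}Z_h,\operatorname{Re}Z_{h'})=\frac L{2T}\sum_{b\le T/L}w_{bL}^2\cos\{bL(h-h')\Delta\}.$$

The common variance tends to $\varpi^2/2$. If $h\ne h'$, then $L\Delta\le L|h-h'|\Delta\le\pi$ for large $T$, and summation by parts bounds the covariance by $C/(T\Delta)=C/q$. Slepian's inequality, with an equicorrelated vector for comparison, gives

$$P\{\max_h|Z_h|\le(1-\tau)\varpi\sqrt{\log W}\}\to0 .$$

By the inequality of Anderson (1955), translating a symmetric convex set does not increase its centered Gaussian measure. Conditioning on $\mathcal F_0$, we may therefore replace $Z_h$ by $Z_h+c_h/\sigma$ in the last display. With (9) and Markov's inequality,

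$$\limsup_TP\big\{\max_{\theta'}|S(\theta')|\le(1-2\tau)\sigma\varpi\sqrt{\log W}\big\}\le\frac{Ce_L^2}{(\tau\sigma\varpi)^2}.$$

The left side does not depend on $L$, so it is zero. Since $\tau$ and $c<f^*$ are arbitrary, (7) yields (6). The choice $w=1$ proves the bound for $M_T$.

*Step 4: the matrix.* Take real $u,v\in C_c^1(0,1)$ of unit $L^2$ norm with $\kappa'=\int(u*v)^2$ close to $\kappa$. Let

$$z=\frac{u*v}{\sqrt{\kappa'}},\qquad w(x)=\int_0^1z(x+x')v(x')\,dx'\quad(0\le x\le1).$$

Then $\int wu=\sqrt{\kappa'}$, so $\varpi^2\ge\kappa'$. With $v^\theta_s=T^{-1/2}v(s/T)e^{-is\theta}$,

$$\sum_nT^{-1/2}z(n/T)e^{in\theta}\big((X_1,\ldots,X_T)*v^\theta\big)_n=\sum_{t=1}^TX_te^{it\theta}\{w_t+O(T^{-1})\}.$$

By the Cauchy–Schwarz inequality and (1),

$$\max_\theta|S(\theta)|\le(1+o(1))\lambda(\hat\Sigma_T)^{1/2}+O_P(T^{-1/2}).$$

Now (6) completes the proof. $\square$

**Remark 1.** If $\delta_2(t)=O(t^{-\beta})$ with $\beta>1/2$, Corollary 2(i) applies with $a=\min(2\beta-1,1)$. Summability would require $\beta>1$.

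When $\Theta_2(0)<\infty$, Theorem 1 also holds with $\log T$ in place of $\log(1/\eta_T)$, which recovers the lower bound in (3). To see this, take $q=\lfloor(1-\tau)\log_2T\rfloor$ and replace (8) by

$$\big\|\max_h|H_s(\theta+\omega_h)-H_s(\theta)|\big\|\le C\sum_k\sqrt{d_k}\min(1,kW\Delta)\to0.$$

**Remark 2.** The upper bound in (3) has no such extension. The Gaussian linear process with coefficients $1/\{(k+2)\log(k+2)\}$ has $\Psi_2(m)^2=O(1/m)$ and $f^*=\infty$. Hence $\lambda(\hat\Sigma_T)/\log T\to\infty$ in probability.

## 3. Processes with small sample covariance matrices

Corollary 2(iii) imposes a summability condition on any upper envelope of $\lambda(\hat\Sigma_{2^j})$. The next theorem shows that, to first order, there is no other restriction.

**Theorem 3.** *Let $y_j\ge0$, $j\ge0$, satisfy $\sum_je^{-y_j}<\infty$. Put $j(T)=\lceil\log_2T\rceil$ and*

$$r(m)=\sum_{j\ge0}\min(1,2^j/m)\,e^{-y_j}.$$

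(i) *For every $0<\tau<1$ there are $p>2$, $C<\infty$ and a bounded centered causal process with $1-\tau\le\gamma_0\le f^*\le1$, such that $\Psi_p(m)^2\le Cr(m)$ for all $m\ge1$ and, almost surely,*

$$\overline\Lambda_T\le y_{j(T)}+C\qquad\text{for all }T\ge1 .$$

(ii) *For every $p>2$ there are $C<\infty$ and a bounded centered causal process with $\Sigma_T=\mathrm{Id}$ for all $T$, such that $\Psi_p(m)^2\le Cr(m)$ for all $m\ge1$ and, almost surely, $\overline\Lambda_T\le5p\,y_{j(T)}+C$ for all $T\ge1$.*

**Corollary 4.** *Let $\tau>0$, $0<a\le1$ and $u_T\to\infty$. Each of the following holds for some bounded centered causal process with $0<f^*<\infty$.*

(i) *$\Psi_p(m)^2=O(m^{-a})$ for some $p>2$, and $\limsup\overline\Lambda_T/\log T\le(1+\tau)af^*$ almost surely.*

(ii) *$\limsup\overline\Lambda_T/\log\log T\le(1+\tau)f^*$ almost surely.*

(iii) *$\liminf\overline\Lambda_T/u_T=0$ almost surely.*

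(iv) *$\Sigma_T=\mathrm{Id}$ for all $T$ and, for some $C$,*

$$P\{C^{-1}\log\log T\le\lambda(\hat\Sigma_T-\Sigma_T)\le C\log\log T\}\to1 .$$

*Proof.* For the first three parts, apply Theorem 3(i) with a sufficiently small $\tau'$ in place of $\tau$.

For (i), take $y_j=aj\log2$ if $a<1$, and $y_j=(1+\tau')j\log2$ if $a=1$. In both cases $r(m)=O(m^{-a})$. For (ii), take $y_j=(1+\tau')\log(j+1)$. For (iii), choose $j_1<j_2<\cdots$ with $u_{2^{j_l}}\ge l^2$, and put $y_{j_l}=l$ and $y_j=j$ otherwise.

For (iv), use Theorem 3(ii) with $y_j=2\log(j+1)$. This gives the upper bound. Also $r(m)=O(1/\log m)$, so $\eta_T=O(1/\log T)$ by (4). Theorem 1 then gives the lower bound. $\square$

The construction uses triangular maps. Let $\mathcal A\subset\mathbb R^n$ be closed and convex with nonempty interior. Let $F_{\mathcal A}$ be the Knothe–Rosenblatt map carrying $\Gamma$ to $\Gamma(\cdot\,|\mathcal A)$, defined by successive conditional quantile transforms. Its $s$th coordinate depends only on the first $s$ inputs. For a product of convex sets it acts on each factor separately.

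*Proof of Theorem 3.* Throughout, the $\varepsilon_t$ are i.i.d. $N(0,1)$. For a real or complex sequence $x$ and an integer interval $I$ with $T$ elements, put $x_I=x\mathbf 1_I$ and

$$\nu_I(x)=T^{-1/2}\max\Big\{\max_\theta|\hat x_I(\theta)|,\ \kappa^{-1/2}\max_{v\in\mathbb C^T,|v|=1}|x_I*v|\Big\}. \tag{10}$$

This is a seminorm, and $\nu_{[1,T]}(X)^2=\overline\Lambda_T$ by (1).

*Step 1: convex constraints.* Let $C_\tau$ be the constant in Lemma 10, and let $A\ge2$ be a large number. Put $\beta_j=(1+\tau)(y_j+A)+C_\tau$. For $n$ a power of two, define

$$\mathcal C_n=\{x\in\mathbb R^n:\ \nu_I(x)^2\le\beta_{j(|I|)}\text{ for all intervals }I\subset[1,n]\},\qquad h_n=-\frac1n\log\Gamma(\mathcal C_n).$$

The set $\mathcal C_n$ is a symmetric convex body. If $N\ge n$ is another power of two, then $\mathcal C_N\subset\mathcal C_n^{N/n}$. The additional constraints in $\mathcal C_N$ come from intervals that cross a boundary between blocks of length $n$.

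An interval $I\subset[1,N]$ with $j(|I|)=j$ lies in a window $(b2^j,(b+2)2^j]$ with $0\le b<N/2^j$. If $2^j<n$ and $I$ crosses a boundary, then $(b+1)2^j$ is a multiple of $n$. So at scale $j$ the additional constraints are covered by at most $N/\max(n,2^j)$ windows.

Apply Lemma 10 to each window with $y=y_j+A$, and combine these sets with $\mathcal C_n^{N/n}$ by Lemma 7. This gives

$$0\le h_N-h_n\le C_\tau\sum_j\frac{2^je^{-y_j-A}+e^{-(y_j+A)/4}}{\max(n,2^j)}.$$

Now $e^{-y/4}\le2^je^{-y}+2^{-j/3}$ for all $y$, and $r(n)\ge e^{-y_0}/n$. Hence

$$h_N-h_n\le Ce^{-A/4}r(n),\qquad h_N\le Ce^{-A/4}, \tag{11}$$

where $C$ does not depend on $A$, $n$ or $N$. The second bound follows in the same way, using all the windows.

*Step 2: a stationary causal limit.* Write $F_n=F_{\mathcal C_n}$, with coordinates $F_{n,s}$. For $0\le u<n$, let $Y^{n,u}$ be the sequence obtained by applying $F_n$ to the innovations in each block $(u+bn,u+(b+1)n]$, $b\in\mathbb Z$. Average over the offset $u$:

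$$Y^n_t=\frac1n\sum_{u=0}^{n-1}Y_t^{n,u}=\frac1n\sum_{s=1}^nF_{n,s}(\varepsilon_{t-s+1},\ldots,\varepsilon_t).$$

This process is centered and has the form (2).

Let $F'$ be the triangular map of $\mathcal C_n^{N/n}$. Since it acts blockwise, we also have $Y_t^n=N^{-1}\sum_{s=1}^NF'_s(\varepsilon_{t-s+1},\ldots,\varepsilon_t)$. Jensen's inequality and Lemma 8 give

$$\|Y_0^N-Y_0^n\|^2\le\frac1N\int|F_N-F'|^2d\Gamma\le2(h_N-h_n).$$

Comparing $F_N$ with the identity map gives, likewise, $\|Y_0^N-\varepsilon_0\|^2\le2h_N$.

Since $r(n)\to0$, (11) shows that $Y^n_t$ converges in $\mathcal L^2$ to a centered causal process $Y_t$. The variable $Y_0^n$ depends on $n$ innovations only, and $r(n)\le2r(m)$ when $n\le m<2n$. Therefore

$$\|Y_0-E(Y_0|\varepsilon_0,\ldots,\varepsilon_{1-m})\|^2\le Cr(m),\qquad\|Y_0-\varepsilon_0\|^2\le Ce^{-A/4}. \tag{12}$$

We claim that, for all $T$ and all finitely supported real sequences $(a_t)$,

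$$\nu_{[1,T]}(Y)^2\le\beta_{j(T)}\ \text{ a.s.},\qquad\Big\|\sum_ta_tY_t\Big\|^2\le\sum_ta_t^2. \tag{13}$$

For all but at most $T$ offsets $u$, the interval $[1,T]$ lies in one block, and then $\nu_{[1,T]}(Y^{n,u})^2\le\beta_{j(T)}$. For every offset, $|Y_t^{n,u}|^2\le\beta_0$. So for fixed $T$ we have $\nu_{[1,T]}(Y^n)\le\beta_{j(T)}^{1/2}+O(1/n)$, which gives the first claim.

Lemma 7, applied to $\mathcal C_n$ and the slabs $\{|\langle a,x\rangle|\le s\}$, shows that $\Gamma(\cdot\,|\mathcal C_n)$ has covariance matrix at most $\mathrm{Id}$. The blocks are independent and centered, so the second claim holds for each $Y^{n,u}$. It passes to averages and $\mathcal L^2$ limits.

In particular, $Y$ is bounded and has $f^*\le1$.

*Step 3: dependence measures.* Let $p>2$ and $\rho>0$ satisfy $\rho_1:=\rho\sqrt{p-1}<1$. Let $\varepsilon^*$ be an independent copy of the sequence $\varepsilon$, and apply the Ornstein–Uhlenbeck operator:

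$$X_t=\mathcal U_\rho Y_t=E\big[Y_t\big(\rho\varepsilon+\sqrt{1-\rho^2}\,\varepsilon^*\big)\,\big|\,\varepsilon\big].$$

This process is centered and causal. It satisfies (13) by Jensen's inequality, and $\|X_0-\rho\varepsilon_0\|^2\le Ce^{-A/4}$.

Expand $Y_0$ in orthonormal Hermite polynomials, with coefficients $c_\alpha$. Here $\alpha_k$ is the degree in $\varepsilon_{-k}$, and $\deg\alpha=\sum_k\alpha_k$. Let $E_k$ integrate out $\varepsilon_{-k}$; it commutes with $\mathcal U_\rho$. The hypercontractive inequality of Nelson (1973) gives $\|\mathcal U_\rho V\|_p\le\|\mathcal U_{\rho_1}V\|$ for $V\in\mathcal L^2$. Thus

$$\delta_p(k)^2\le4\|X_0-E_kX_0\|_p^2\le4\sum_{\alpha:\,\alpha_k>0}\rho_1^{2\deg\alpha}c_\alpha^2 .$$

When we sum over $k\ge m$, each $\alpha$ is counted at most $\deg\alpha$ times. It is counted only if it involves some $\varepsilon_{-k}$ with $k\ge m$. By (12),

$$\Psi_p(m)^2\le4\Big(\sup_{l\ge1}l\rho_1^{2l}\Big)\|Y_0-E(Y_0|\varepsilon_0,\ldots,\varepsilon_{1-m})\|^2\le Cr(m).$$

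To prove (i), take $\rho$ close to $1$ and $A$ large, so that $\|X_0\|\ge1-\tau$. Take any $2<p<1+\rho^{-2}$. The process $X_t/\sqrt{1+\tau}$ has variance at least $1-3\tau$ and all the other required properties. Since $\tau$ is arbitrary, (i) follows.

*Step 4: whitening.* For (ii), construct $X$ as above with $\tau=1/20$ and $\rho=p^{-1/2}$. Let $\zeta_t$ be i.i.d. with independent $N(0,1)$ real and imaginary parts. For each $(\varphi,\omega)$, the variables $\varepsilon_s^{\varphi,\omega}=\operatorname{Re}(e^{i(\varphi+s\omega)}\zeta_s)$ are i.i.d. $N(0,1)$. Define

$$Z_t=2\oint\!\!\oint e^{-i(\varphi+t\omega)}X_t(\varepsilon^{\varphi,\omega})\,d\varphi\,d\omega .$$

The substitution $\varphi'=\varphi+t\omega$ shows that $Z$ has the form (2), with innovations $\zeta_t$.

Replacing every $\zeta_s$ by $e^{i(\varphi_0+s\omega_0)}\zeta_s$ preserves the law of the innovations and multiplies $Z_t$ by $e^{i(\varphi_0+t\omega_0)}$. Hence $EZ_t=0$ and $EZ_sZ_t=0$ for all $s,t$, and $EZ_s\bar Z_t=0$ for $s\ne t$. So $\operatorname{Re}Z$ is a bounded white noise.

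Its dependence measures are at most twice those of $X$, by Minkowski's inequality. The seminorm (10) is unchanged by conjugation and by multiplication by $e^{i(\varphi+t\omega)}$. Hence $\nu_{[1,T]}(\operatorname{Re}Z)^2\le4\beta_{j(T)}$ almost surely. Finally,

$$\|Z_0-\rho\zeta_0\|\le2\|X_0-\rho\varepsilon_0\|,$$

so $\|\operatorname{Re}Z_0\|\ge(1-\tau)\rho$ when $A$ is large. Since $4(1+\tau)/(1-\tau)^2<5$, the process $\operatorname{Re}Z_t/\|\operatorname{Re}Z_0\|$ satisfies (ii). $\square$

## 4. Processes without a causal representation

Assumption (2) cannot simply be dropped from Corollary 2(ii). Every block of $T$ consecutive Rudin–Shapiro signs has Fourier transform bounded by $\sqrt{10T}$ [Balister (2019)]. Any weak limit of the empirical measures of the shifts of this sequence is therefore a stationary $\pm1$ process with $\lambda(\hat\Sigma_T)\le10$ for all $T$.

Consistency, however, remains impossible.

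**Proposition 5.** *Let $(X_t)$ be any centered, strictly stationary process with $0<\sum_k\gamma_k^2<\infty$. Then $\lambda(\hat\Sigma_T-\Sigma_T)$ does not tend to zero in probability.*

*Proof.* Suppose that it does. The first column of a matrix has length at most the operator norm, so

$$\oint|I_T-2\pi f|^2d\theta\le2\lambda(\hat\Sigma_T-\Sigma_T)^2+\sum_{|k|\ge T}\gamma_k^2 .$$

Thus $I_T\to2\pi f$ in measure with respect to $P\times d\theta$.

For $l=1,2,3$, let $A_l=T^{-1/2}\sum_{(l-1)T<t\le lT}X_te^{it\theta}$. By stationarity, $|A_l+\cdots+A_{l'}|^2\to2\pi f\,(l'-l+1)$ in measure for $1\le l\le l'\le3$. These six quantities determine the Gram matrix of $A_1,A_2,A_3$, viewed as vectors in $\mathbb R^2$. That matrix therefore tends to $2\pi f\,\mathrm{Id}_3$. Its determinant is always zero, so $f=0$ almost everywhere, a contradiction. $\square$

## 5. Auxiliary inequalities

The first lemma is the martingale form of Nemirovski's inequality; see Dümbgen, van de Geer, Veraar and Wellner (2010). It follows from the 2-smoothness of the $\ell^s$ norm with $s=\max(2,\log W)$.

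**Lemma 6.** *Let $\xi_t=(\xi_{t,h})_{h\le W}$ be square integrable martingale differences in $\mathbb C^W$, $W\ge2$. Then, with an absolute constant $C$,*

$$E\max_h\Big|\sum_t\xi_{t,h}\Big|^2\le C\log W\sum_tE\max_h|\xi_{t,h}|^2 .$$

**Lemma 7** [Royen (2014)]. *For symmetric closed convex sets $\mathcal A,\mathcal B\subset\mathbb R^n$, we have $\Gamma(\mathcal A\cap\mathcal B)\ge\Gamma(\mathcal A)\Gamma(\mathcal B)$.*

The next lemma is a case of the transport inequality for triangular maps [Talagrand (1996), Bogachev, Kolesnikov and Medvedev (2005)]. We include a proof by the interpolation argument of McCann (1997).

**Lemma 8.** *Let $\mathcal B\subset\mathcal A\subset\mathbb R^n$ be closed convex sets with nonempty interiors. Then*

$$\int|F_{\mathcal A}-F_{\mathcal B}|^2d\Gamma\le2\log\frac{\Gamma(\mathcal A)}{\Gamma(\mathcal B)}.$$

*Proof.* Let $\phi$ be the density of $\Gamma$, and let $S=F_{\mathcal B}\circ F_{\mathcal A}^{-1}$ on the interior of $\mathcal A$. The conditional densities that define the two maps are log-concave, so they are positive and continuous inside their supports. Hence $S$ is triangular, and $S_t$ has a positive continuous derivative $s_t$ in $x_t$. Multiplying the conditional densities gives

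$$\phi(S(x))\prod_ts_t(x)=\phi(x)\,\frac{\Gamma(\mathcal B)}{\Gamma(\mathcal A)}.$$

For $0<u<1$, the map $S^u(x)=(1-u)x+uS(x)$ is increasing and triangular, and it takes values in $\mathcal A$. We have $1-u+us_t\ge s_t^u$ and

$$\phi(S^u(x))=\phi(x)^{1-u}\phi(S(x))^ue^{u(1-u)|S(x)-x|^2/2}.$$

Changing variables one coordinate at a time, we obtain

$$\Gamma(\mathcal A)\ge\int_{\mathcal A}\phi(S^u(x))\prod_t(1-u+us_t)\,dx\ge\Big(\frac{\Gamma(\mathcal B)}{\Gamma(\mathcal A)}\Big)^u\int_{\mathcal A}e^{u(1-u)|S(x)-x|^2/2}d\Gamma .$$

Divide by $\Gamma(\mathcal A)$, take logarithms and apply Jensen's inequality. Then divide by $u$ and let $u\to0$. $\square$

**Lemma 9.** *Let $\kappa_n=n^{-1}\max\{|u*v|^2:u,v\in\mathbb C^n,\ |u|=|v|=1\}$. Then $\limsup_n\kappa_n\le\kappa$.*

*Proof.* By the Cauchy–Schwarz inequality it is enough to bound $\oint|\hat u|^4d\theta$. Let $\psi_R$ be the convolution of $\mathbf 1_{[-\pi,\pi]}$ with the Fejér probability density on $\mathbb R$ whose spectrum is $[-R,R]$. Then $\psi_R\ge0$ and $\sum_l\psi_R(\cdot+2\pi l)=1$. Also $(2\pi)^{-1}\int\psi_R^4\to1$ as $R\to\infty$.

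For each $\omega$, the function $\hat u\,\psi_R(\cdot-\omega)$ is the Fourier transform of a function of $L^2$ norm at most one, supported on an interval of length $n+2R$. By scaling and the definition of $\kappa$,

$$\frac1{2\pi}\int_{\mathbb R}|\hat u(\theta)|^4\psi_R(\theta-\omega)^4d\theta\le\kappa(n+2R).$$

Average over $\omega\in[-\pi,\pi]$ and divide by $n$. Let $n\to\infty$, and then $R\to\infty$. $\square$

## 6. Gaussian measure of sequences with flat windows

For Gaussian noise, the squared seminorm (10) is typically of order $\log|I|$. We need a lower bound for the probability that it stays below a level $y$, which may be far smaller. The exponent in the term $ne^{-y}$ below is what makes the constants in Corollary 4 sharp.

**Lemma 10.** *For every $\tau>0$ there is $C_\tau$ such that, for all $n\ge1$ and $y\ge2$, the symmetric convex set*

$$\{x\in\mathbb R^{2n}:\ \nu_I(x)^2\le(1+\tau)y+C_\tau\text{ for all intervals }I\subset[1,2n]\text{ with }n/2<|I|\le n\}$$

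*has Gaussian measure at least $\exp\{-C_\tau(ne^{-y}+e^{-y/4})\}$.*

*Proof.* It suffices to treat small $\tau$ and to prove the claim with $1+C\tau$ in place of $1+\tau$. We use the inequality $1-s\ge e^{-2s}$, valid for $0\le s\le e^{-1/2}$.

Constant functions show that $\kappa\ge2/3$, and clearly $\kappa\le1$. So $\nu_I(x)^2\le|x|^2/\kappa\le3|x|^2/2$. Since $\Gamma\{3|x|^2/2>y+C\}\le4^ne^{-(y+C)/4}$, the lemma holds for bounded $n$. From now on $n$ is large in terms of $\tau$, and $T=|I|$.

*Localization.* Let $\ell=\lceil\tau n\rceil$, $R=\pi/\tau^2$ and $\psi(\theta)=\ell^{-1/2}\sum_{t=0}^{\ell-1}e^{it\theta}$. Then $\oint|\psi|^2=1$. Since $|\psi(\theta)|^2\le\pi^2/(\ell\theta^2)$ on $[-\pi,\pi]$, the region $|\theta|>R/n$ contributes at most $\tau$ to this average.

Consider the $n$ arcs $J$ with centers $2\pi l/n$ and half-width $(R+\pi)/n$. Every arc of half-width $R/n$ lies in one of them. Put

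$$N_{I,J}(x)^2=\max_{v\in\mathbb C^{T+\ell},\,|v|=1}\oint\mathbf 1_J|\hat x_I|^2|\hat v|^2d\theta .$$

For a unit vector $v\in\mathbb C^T$, define $v_\omega\in\mathbb C^{T+\ell}$ by $\hat v_\omega=\hat v\,\psi(\cdot-\omega)$. Then $\oint|v_\omega|^2d\omega=1$. Splitting the double integral according to whether $|\theta-\omega|\le R/n$ on the circle gives

$$|x_I*v|^2=\oint\!\!\oint|\hat x_I|^2|\hat v_\omega|^2d\theta\,d\omega\le\max_JN_{I,J}(x)^2+\tau|x_I*v|^2 .$$

Consequently

$$\max_I\nu_I(x)^2\le\frac{\max_JV_J(x)^2}{1-\tau},\qquad V_J(x)=\max_IT^{-1/2}\max\Big\{\max_{\theta\in J}|\hat x_I(\theta)|,\ \frac{N_{I,J}(x)}{\sqrt\kappa}\Big\}. \tag{14}$$

*Mean of $V_J$.* Let $\theta_J$ be the center of $J$. The arc has length $O_\tau(1/n)$, so summation by parts gives

$$N_{I,J}(x)\le\max_{\theta\in J}|\hat x_I(\theta)|\le C_\tau\max_{t\le2n}\Big|\sum_{s\le t}x_se^{is\theta_J}\Big| .$$

By Doob's inequality, $\int V_J\,d\Gamma\le C_\tau$.

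*Lipschitz constant of $V_J$.* The seminorm $V_J$ is the supremum of the linear forms $x\mapsto\operatorname{Re}\sum_{t\in I}c_tx_t$, where either

$$c_t=T^{-1/2}e^{i(\varphi+t\theta)}\ \ (\theta\in J)\qquad\text{or}\qquad c_t=(\kappa T)^{-1/2}\oint\mathbf 1_J\,e^{it\theta}\,\hat v(\theta)\chi(\theta)\,d\theta .$$

In the second case $v\in\mathbb C^{T+\ell}$ is a unit vector and $\oint|\chi|^2\le1$.

In the first case $|c|=1$. In the second, $|\sum_{t\in I}c_tu_t|\le(\kappa T)^{-1/2}|u*v|$ for every complex $u$ supported on $I$. So by Lemma 9,

$$|c|^2\le\frac{\kappa_{T+\ell}(T+\ell)}{\kappa T}\le1+4\tau .$$

Since $\oint|\hat v\chi|\le1$, in both cases we also have

$$\Big|\sum_{t\in I}c_t^2\Big|\le\frac1{\kappa T}\max_{\theta,\theta'\in J}\Big|\sum_{t\in I}e^{it(\theta+\theta')}\Big|\le\frac2{\kappa n\min_{\theta\in J}|\sin\theta|}.$$

The right side is at most $\tau$, except for at most $C_\tau$ arcs near $0$ and $\pi$. Now $|\operatorname{Re}c|^2=(|c|^2+\operatorname{Re}\sum c_t^2)/2$. The squared Lipschitz constant of $V_J$ is therefore at most $(1+5\tau)/2$ for ordinary arcs, and at most $1+4\tau$ for the exceptional ones.

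*Combining the arcs.* By the Gaussian concentration inequality,

$$\Gamma\{V_J>C_\tau+\sqrt{(1+5\tau)y}\}$$

is at most $e^{-y}$ for ordinary arcs and at most $e^{-y/2}$ for exceptional arcs. The complementary sets are symmetric and convex. By Lemma 7, their intersection has measure at least

$$(1-e^{-y})^n(1-e^{-y/2})^{C_\tau}\ge\exp\{-2ne^{-y}-2C_\tau e^{-y/2}\}.$$

On this intersection, (14) gives $\max_I\nu_I(x)^2\le(1+C\tau)y+C'_\tau$. $\square$

## 7. Conclusion

The lower bound in (3) keeps its order $\log T$ whenever $\Psi_2(m)$ decays polynomially, and the exponent of decay determines the best constant. For general causal processes, the best bound valid at most sample sizes has order $\log\log T$.

Three questions remain open.

* Can the constants in Corollary 4(i) and (ii) be approached by exact white noises? Our whitening step loses a constant factor.
* Can Corollary 4(i) be obtained with the pointwise bound $\delta_p(t)=O(t^{-(1+a)/2})$? Our examples control only the tail sums $\Psi_p(m)$.
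* Does Corollary 2(i) have an almost sure version?
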